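# A Short Proof of the Spectrum-Revealing CUR Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum-revealing CUR algorithm of Chen, Gu, Zhang, Zhang and Yu comes with gap-dependent bounds on its Frobenius error, spectral error and singular values. We obtain all of them from the stopping test and one two-line lemma: under a two-sided orthogonal projection, no squared singular value increases, and the decreases add up to the squared residual. The proof uses no earlier result on CUR or rank-revealing factorizations, and it improves a constant from 2 to 1. We also justify the success probability 0.98, for which the original argument treats a reused sketch as independent of the pivots it selects. Our proof covers the unchanged algorithm with an explicit sketch size, as well as logarithmic sketches that are redrawn. A separate example shows that the bounds are false for sketches that are both logarithmic and reused.

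## 1 Introduction

A CUR decomposition approximates a matrix $A\in\mathbb R^{m\times n}$ using $\ell$ of its columns and $\ell$ of its rows. When the singular values decay quickly, one hopes to come close to the best rank-$k$ approximation $A_k$ with $\ell$ only slightly above $k$. Chen et al. (2020) designed the Spectrum-Revealing CUR (SRCUR) algorithm for this purpose. Their main result, Theorem 3, says that with probability 0.98 its outputs $\widehat A$ and $\widehat A_k$ satisfy

$$\|A-\widehat A\|_F\le\gamma\sigma_{\ell+1}(A),\qquad \|A-\widehat A_k\|_\xi^2\le\|A-A_k\|_\xi^2+2\gamma^2\sigma_{\ell+1}^2(A),$$

where $\xi\in\{2,F\}$, $\gamma=O(f\ell\sqrt{mn})$, and $f>1$ is a tolerance. Their Theorem 4 is a companion bound on singular values.

The published proof completes a truncated LU factorization, takes QR factorizations of both factors, and runs a fifteen-step calculation with norms and traces. It imports three further theorems for the remaining conclusions. Is any of this needed? We show that it is not. Our contributions are the following.

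- We prove both theorems by substituting three matrices into one lemma. The factor $2\gamma^2$ becomes $\gamma^2$.
- We prove the probability statement while accounting for the dependence between pivots and sketches.
- We show that the resulting condition on the sketches cannot be dropped. This example plays no part in the proof of the bounds.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the algorithm and the lemma, Section 5 states the results, and Section 6 concludes. Appendices A and B contain the whole proof of the bounds. Appendix C contains the example.

## 2 Notation and Preliminaries

Throughout, $1\le k\le\ell<\min(m,n)$, $f>1$, and arithmetic is exact. We write $\sigma_j(M)$ for the $j$-th largest singular value of $M$, $M_k$ for a rank-$k$ truncated SVD, and $M^\dagger$ for the pseudo-inverse. The Eckart–Young formula $\sigma_j(M)=\min_{\operatorname{rank}Y<j}\|M-Y\|_2$ gives

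$$\sigma_j(PMQ)\le\sigma_j(M)\quad\text{if }\|P\|_2,\|Q\|_2\le1. \tag{1}$$

In particular, passing to a submatrix increases no singular value.

For index sets $I,J$ with $A_{I,J}$ invertible, put $C=A_{:,J}$ and $R=A_{I,:}$. The matrix $A-CA_{I,J}^{-1}R$ vanishes on the rows $I$ and the columns $J$. Its remaining block is the Schur complement $S$, with $S=A$ when $I=J=\emptyset$. Adding a row $r$ to $I$ and a column $c$ to $J$ multiplies $|\det A_{I,J}|$ by $|S_{rc}|$.

We call a random matrix $\Omega$ a *$\delta$-JL matrix* if each fixed vector $x$ satisfies

$$\tfrac12\|x\|_2^2\le\|\Omega x\|_2^2\le\tfrac32\|x\|_2^2 \tag{2}$$

with probability at least $1-\delta$. The Gaussian form of the Johnson–Lindenstrauss lemma supplies such matrices (see Melgaard and Gu, 2015, Theorem 2.8).

**Lemma 1.** *A matrix with $p\ge32\ln(2/\delta)$ rows and independent $N(0,1/p)$ entries is a $\delta$-JL matrix.*

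## 3 Related Work

Section 3.1 concerns projection errors, and Section 3.2 concerns the choice of pivots.

### 3.1 CUR Matrix Decomposition

Anderson et al. (2015) proved gap-dependent CUR bounds and introduced the StableCUR routine with which SRCUR ends. The Frobenius optimality of the middle factor $C^\dagger AR^\dagger$ is classical (Stewart, 1999; see also Epperly, 2025, Proposition 10.1).

The arguments closest to our lemma are those of Gu (2015). His Theorem 3.5 starts from the Pythagorean identity for a one-sided projection. His Theorem 3.4 extracts a spectral bound from a Frobenius bound by comparing squared singular values term by term, using Weyl's inequalities. Xiao et al. (2018, Lemma 4) bound the loss in squared singular values under a one-sided projection. Both ingredients of our lemma are therefore familiar. Our simplification is to apply them together to a shifted matrix $A-X$.

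### 3.2 LU Factorization with Sketched Pivoting

Exchanging pivots to increase a determinant, and counting exchanges by its growth, is standard in rank-revealing factorizations (Gu and Eisenstat, 1996; Miranian and Gu, 2003; Damle et al., 2024). Sketched complete pivoting comes from Melgaard and Gu (2015), and the stopping test of SRCUR from Anderson and Gu (2017). Our estimates for a single pivot, the number of exchanges and the final Schur complement follow Chen et al. (2020). We prove each of them here.

Linear sketches can fail on adaptively chosen inputs (Hardt and Woodruff, 2013). Divan and Gilles (2026) keep independence in pivoted LU by using a new sketch block for each pivot. Another remedy is a union bound over computation paths (Ben-Eliezer et al., 2020). We cover both. Our example encodes an adaptive attack in a fixed matrix, with the help of triangular blocks in the style of Kahan (1966).

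## 4 Our Approach

We first recall the algorithm and then state the lemma behind its analysis.

### 4.1 Spectrum-Revealing CUR Decomposition

The subroutine $\mathrm{EELM}(M)$ uses a sketch $\Omega$ to locate a large entry of $M$. It picks $c$ maximizing $\|\Omega M_{:,c}\|_2$, picks $r$ maximizing $|M_{rc}|$, and returns $(r,c,|M_{rc}|)$. Ties are broken by a fixed rule.

Algorithm 1 is Algorithm 4 of Chen et al. (2020), written in terms of the index sets that its LU factors represent.

> **Algorithm 1** SRCUR
>
> 1. Start from $I=J=\emptyset$. Repeat $\ell$ times: compute $(r,c,\alpha)=\mathrm{EELM}(S)$, add $r$ to $I$, and add $c$ to $J$.
> 2. Compute $(r,c,\alpha)=\mathrm{EELM}(S)$ and let $B=A_{I\cup\{r\},\,J\cup\{c\}}$.
> 3. Compute $(i,j,\beta)=\mathrm{EELM}(B^{-\top})$, with $B^{-\top}$ indexed like $B$.
> 4. If $\alpha\beta>f$, set $I=(I\cup\{r\})\setminus\{i\}$ and $J=(J\cup\{c\})\setminus\{j\}$, and go to line 2.
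> 5. Return $\widehat A=CC^\dagger AR^\dagger R$ and its truncated SVD $\widehat A_k$.

Here $S$ always refers to the current $I,J$. If a call returns $\alpha=0$, we go straight to line 5, which covers inputs of rank at most $\ell$.

The original algorithm draws one sketch for each of lines 1–3 and *reuses* it, discarding columns of the first sketch as $S$ shrinks. We also allow the variant in which the sketch is *redrawn* independently at every call.

### 4.2 The Projection Lemma

**Lemma 2.** *Let $P,Q$ be orthogonal projectors and $\widehat A=PAQ$. For every $X$ with $X=PXQ$, the numbers*

$$d_j=\sigma_j^2(A-X)-\sigma_j^2(\widehat A-X)$$

*are nonnegative and sum to $\|A-\widehat A\|_F^2$.*

The sum does not depend on $X$. The choice $X=CA_{I,J}^{-1}R$ bounds it by $\|S\|_F^2$. The choice $X=\widehat A_k$ then controls both rank-$k$ errors, and $X=0$ controls the singular values.

## 5 Theoretical Analysis

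Section 5.1 states the bounds, and Section 5.2 explains the condition on the sketches.

### 5.1 Spectral Gap Error Bounds

The original algorithm and theorem leave the sketch dimensions unspecified. We make them explicit. Put

$$\gamma=3f(\ell+1)\sqrt{mn},\qquad N=\ell+2+\lfloor\ell\log_f(3mn)\rfloor .$$

**Theorem 1.** *Run Algorithm 1 with $\delta$-JL sketches that are either*

*(a) reused, with $\delta\le0.01\,n^{-N}$, or*

*(b) redrawn, with $\delta\le0.02/(nN)$.*

*With probability at least $0.98$, it makes at most $N$ calls to EELM, and all of the following hold:*

$$\|A-\widehat A\|_2\le\|A-\widehat A\|_F\le\gamma\sigma_{\ell+1}(A), \tag{3}$$

$$\|A-\widehat A_k\|_\xi^2\le\|A-A_k\|_\xi^2+\gamma^2\sigma_{\ell+1}^2(A)\qquad(\xi\in\{2,F\}), \tag{4}$$

$$\sigma_j^2(A)\ge\sigma_j^2(\widehat A)\ge\sigma_j^2(A)-\gamma^2\sigma_{\ell+1}^2(A)\qquad(1\le j\le\ell). \tag{5}$$

Recall that $\|A-A_k\|_F^2=\sum_{i>k}\sigma_i^2(A)$ and $\|A-A_k\|_2=\sigma_{k+1}(A)$. Hence (3) and (4) are the three assertions of Theorem 3 of Chen et al. (2020), and (5) is their Theorem 4, with $\gamma^2$ in place of $2\gamma^2$.

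### 5.2 Sketch Size

For fixed $f$, Lemma 1 gives sketches with $O(\ell\log n\log(mn))$ rows in case (a) and $O(\log(nN))$ rows in case (b). The cost analysis of Chen et al. takes reused sketches with only $O(\log n)$ rows. For that choice, (3) fails with any polynomial $\gamma$.

**Theorem 2.** *Fix $f>1$. Let Algorithm 1 reuse three independent Gaussian sketches whose sizes are prescribed functions of $(m,n,\ell)$, with at most $n^{1/10}$ rows in the sketch of line 2. There is a sequence of inputs with $\ell<m\le n$ and $n\to\infty$ for which, with probability tending to one,*

$$\|A-\widehat A\|_2\ge\exp(n^{1/10})\,\sigma_{\ell+1}(A)>0 .$$

### 5.3 Discussion

The table shows what each substitution into Lemma 2 replaces.

| Conclusion | Chen et al. (2020) | Choice of $X$ |
|---|---|---|
| Error at most that of LU | Anderson and Gu (2017), Theorem 3 | $CA_{I,J}^{-1}R$ |
| Rank-$k$ Frobenius error | Full LU, two QR factorizations, trace calculation | $\widehat A_k$, all terms |
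| Rank-$k$ spectral error | The preceding bound and Gu (2015), Theorem 3.4 | $\widehat A_k$, first term |
| Singular values | Anderson and Gu (2017), Theorem 7 | $0$ |

Steps 1 and 2 of Appendix B replace the entire published proof of the error bounds. They hold for sketches of any size, on the event that the last two calls to EELM preserve column norms. The published proof uses the same event, but estimates its probability as if the final matrices were fixed in advance. Step 3 supplies the missing argument.

Theorem 1 concerns accuracy, and we do not assert the separate running-time claim of Chen et al. In both of our cases, Gaussian sketching of $A$ costs $\ell\,\mathrm{nnz}(A)$ up to logarithmic factors, where $\mathrm{nnz}$ counts nonzero entries. Directly multiplying $A$ by an $\ell$-column basis in line 5 already takes order $\ell\,\mathrm{nnz}(A)$ operations.

## 6 Conclusions

The stopping test of SRCUR bounds the Schur complement, and one projection lemma turns that bound into all the spectrum-revealing guarantees. The lemma applies equally to any other rule for selecting rows and columns. The smallest size at which a sketch can safely be reused lies between the sizes in Theorems 1 and 2, and we have not determined it.

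## References

Anderson, D., Du, S., Mahoney, M., Melgaard, C., Wu, K., and Gu, M. (2015). Spectral gap error bounds for improving CUR matrix decomposition and the Nyström method. In *AISTATS*, PMLR 38:19–27.

Anderson, D. and Gu, M. (2017). An efficient, sparsity-preserving, online algorithm for low-rank approximation. In *ICML*, PMLR 70:156–165.

Ben-Eliezer, O., Jayaram, R., Woodruff, D. P., and Yogev, E. (2020). A framework for adversarially robust streaming algorithms. In *PODS*.

Chen, C., Gu, M., Zhang, Z., Zhang, W., and Yu, Y. (2020). Efficient spectrum-revealing CUR matrix decomposition. In *AISTATS*, PMLR 108.

Damle, A., Glas, S., Townsend, A., and Yu, A. (2024). How to reveal the rank of a matrix? arXiv:2405.04330.

Divan, R. and Gilles, M. A. (2026). Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287.

Epperly, E. N. (2025). Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929.

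Gu, M. (2015). Subspace iteration randomization and singular value problems. *SIAM Journal on Scientific Computing*, 37(3):A1139–A1173.

Gu, M. and Eisenstat, S. C. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17(4):848–869.

Hardt, M. and Woodruff, D. P. (2013). How robust are linear sketches to adaptive inputs? In *STOC*.

Kahan, W. (1966). Numerical linear algebra. *Canadian Mathematical Bulletin*, 9:757–801.

Melgaard, C. and Gu, M. (2015). Gaussian elimination with randomized complete pivoting. arXiv:1511.08528.

Miranian, L. and Gu, M. (2003). Strong rank revealing LU factorizations. *Linear Algebra and its Applications*, 367:1–16.

Stewart, G. W. (1999). Four algorithms for the efficient computation of truncated pivoted QR approximations to a sparse matrix. *Numerische Mathematik*, 83(2):313–323.

Xiao, J., Gu, M., and Langou, J. (2018). Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations. arXiv:1804.05138.

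## A Proof of Lemma 2

Since $\widehat A-X=P(A-X)Q$, inequality (1) gives $d_j\ge0$. The map $M\mapsto PMQ$ is an orthogonal projection for the Frobenius inner product, so Pythagoras gives

$$\sum_jd_j=\|A-X\|_F^2-\|\widehat A-X\|_F^2=\|A-\widehat A\|_F^2.\qquad\square$$

## B Proof of Theorem 1

Say that a call $\mathrm{EELM}(M)$ is *accurate* if (2) holds for every column of $M$. If $M$ is $a\times b$ and an accurate call returns $(r,c,x)$, then

$$\|M\|_F^2\le2\|\Omega M\|_F^2\le2b\|\Omega M_{:,c}\|_2^2\le3b\|M_{:,c}\|_2^2\le3ab\,x^2. \tag{6}$$

In Steps 1 and 2, assume that the algorithm stops and that its last two calls are accurate.

**Step 1: the stopping test.** We claim that the final Schur complement satisfies $\|S\|_F\le\gamma\sigma_{\ell+1}(A)$. If $\alpha=0$, then $S=0$ by (6). Otherwise $B$ is invertible and $\alpha\beta\le f$. By (1) and (6),

$$\frac{\|S\|_F}{\sigma_{\ell+1}(A)}\le\frac{\|S\|_F}{\sigma_{\ell+1}(B)}\le\|S\|_F\|B^{-\top}\|_F\le\sqrt{3mn}\,\alpha\cdot\sqrt3(\ell+1)\beta\le\gamma .$$

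**Step 2: three substitutions.** Apply Lemma 2 with $P=CC^\dagger$ and $Q=R^\dagger R$, and write $\Delta=\|A-\widehat A\|_F^2$. Each $X$ below has its columns in the column space of $C$ and its rows in the row space of $R$, so $X=PXQ$.

- For $X=CA_{I,J}^{-1}R$, we get $\Delta=\sum_jd_j\le\|A-X\|_F^2=\|S\|_F^2$. With Step 1, this proves (3).
- For $X=0$, the inequalities $0\le d_j\le\Delta$ prove (5). They also give $\sigma_j(\widehat A)\le\sigma_j(A)$ for every $j$, and hence $\|\widehat A-\widehat A_k\|_\xi\le\|A-A_k\|_\xi$.
- For $X=\widehat A_k$, use $\sum_jd_j=\Delta$ when $\xi=F$, and $d_1\le\Delta$ when $\xi=2$. Both give $\|A-\widehat A_k\|_\xi^2\le\|\widehat A-\widehat A_k\|_\xi^2+\Delta$, which proves (4).

**Step 3: the probability.** We first show that the first $N$ calls, or all calls if there are fewer, are accurate with probability at least $0.98$.

In case (b), each sketch is independent of its input, which has at most $n$ columns. The failure probability is at most $nN\delta\le0.02$.

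In case (a), the input of call $t$, including its ordering, is determined by $A$ and the $t-1$ column indices returned earlier. There are thus at most $n^{t-1}$ possible inputs, and they can be listed before the sketches are drawn. It suffices that (2) hold for at most $\sum_{t\le N}n^t\le2n^N$ fixed vectors, padded with zeros where sketch columns were discarded. The failure probability is at most $2n^N\delta\le0.02$.

It remains to show that on this event there are no further calls. We may assume that line 1 is completed. At its $i$-th step, $S$ is the residual of an approximation of rank $i-1$, so $\|S\|_F\ge\sigma_i(A)$. By (6), the $i$-th pivot has magnitude at least $\sigma_i(A)/\sqrt{3mn}$. Line 1 therefore ends with

$$|\det A_{I,J}|\ge(3mn)^{-\ell/2}\prod_{i\le\ell}\sigma_i(A)>0 .$$

By (1), no $\ell\times\ell$ minor exceeds $\prod_{i\le\ell}\sigma_i(A)$ in magnitude. By Cramer's rule, deleting row $i$ and column $j$ from $B$ leaves a minor of magnitude $\beta|\det B|=\alpha\beta|\det A_{I,J}|$. Each exchange thus multiplies $|\det A_{I,J}|$ by more than $f$. There are at most $\frac\ell2\log_f(3mn)$ exchanges, and so at most $N$ calls. $\square$

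## C Proof of Theorem 2

We build a matrix whose exchanges push one residual column almost into the kernel of the sketch.

**The matrix.** For a large integer $T$, set

$$\eta=2^{-T},\quad F=\eta^{-(T+2)},\quad L=2T^2,\quad\rho=T^{-2/3},\quad\mu_t=(1+\rho)^{-t/2},\quad\theta=T\mu_{T+1}.$$

Then $\theta=\exp(-(\frac12+o(1))T^{1/3})$. Take $\ell=(3T+1)L$, $m=\ell+T+1$ and $n=\ell+2T+2=\Theta(T^3)$. Call the first $\ell$ rows the *top*. Let $e_0,\dots,e_T$ be the coordinate vectors of the remaining rows, in order, and put $w_t=\mu_te_t$.

We first define a matrix $A^0$. Its first $\ell$ columns vanish below the top and form a block diagonal matrix with $3T+1$ blocks. Each block is $L\times L$ upper triangular, with $1$ on the diagonal and $-\frac12$ everywhere above it. The first column of a block is its *leader*.

Combining the columns of a block with coefficients $1,\frac23,\dots,(\frac23)^{L-1}$ gives a vector equal to $(\frac23)^{L-1}$ on the rows of that block. Name these vectors $b_{t1},b_{t2},b_{t3}$ for $1\le t\le T$, and $b_*$. Put

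$$z_t=e_0+3F\sum_{s<t}\eta^{-s}(b_{s1}-b_{s2}).$$

The other $2T+2$ columns of $A^0$ are

$$\begin{aligned}
c_t^+&=F(4b_{t1}+2b_{t2}+3b_{t3})+\eta^t(w_t+z_t), & c_*&=Fb_*+\eta^{T+1}z_{T+1},\\
c_t^-&=F(2b_{t1}+4b_{t2}-3b_{t3})+\eta^t(w_t-z_t), & c_0&=\eta^{T+1}\theta e_0 .
\end{aligned}$$

Their top entries have magnitude at most $4F(\frac23)^{L-1}\le\frac12$. We obtain $A$ by multiplying row $i$ of $A^0$ by $\tau^{\min(i,\ell+1)}$, where $\tau>0$ is chosen last.

**The algorithm for small $\tau$.** Suppose a matrix tends to one with a single nonzero row, and that row has a unique entry of largest magnitude. Then EELM eventually returns that position, since a Gaussian sketch almost surely has no zero column. At step $i$ of line 1, this applies to $\tau^{-i}S$, because $S$ is inductively the trailing submatrix of $A$. So line 1 selects the first $\ell$ rows and columns.

While $I$ is the top, every vector is uniquely $A^0_{:,J}x+y$ with $y$ zero on the top. Call $x$ its *coefficients* and $y$ its *residual*. The columns of $S$ are $\tau^{\ell+1}$ times the residuals of the columns of $A^0$ outside $J$. Line 2 selects the one maximizing $\|\Omega y\|_2$, where $\Omega$ now denotes the sketch of that line.

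Every residual selected below has its largest entry at $e_0$. The pivot row is thus $\ell+1$, and the rows of $S$ are never reordered. The last row of $\alpha B^{-\top}$ is $\pm(-x^\top,1)$, and its other rows are $O(\tau)$. For small $\tau$ we obtain two rules:

- If $x$ has a unique entry of largest magnitude, and that magnitude exceeds $f$, the selected column replaces the corresponding column of $J$. The set $I$ is unchanged.
- If $x=0$, then $\alpha\beta=1$ and the algorithm stops.

**A random walk.** Let $\Omega$ have $p\le n^{1/10}=o(T^{1/3})$ rows. Rescale it so that the vectors $g_t=\Omega e_t$ are standard Gaussian. Define

$$h_1=e_0,\qquad h_{t+1}=h_t-\operatorname{sign}\langle g_t,\Omega h_t\rangle\,w_t .$$

With probability $1-o(1)$,

$$\sum_{t=0}^T\|g_t\|_2\le T^2,\qquad\|\Omega(w_t+ah_t)\|_2\ge\frac{\mu_t}{T^2}\quad(1\le t\le T,\ a=\pm1,\pm3), \tag{7}$$

$$\|\Omega h_{T+1}\|_2\le\mu_{T+1}/\rho<\theta\|g_0\|_2 . \tag{8}$$

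The first part of (7) follows from Markov's inequality. Each inequality in its second part fails with probability at most $T^{-2}$, by considering one coordinate of $g_t$, which is independent of $\Omega h_t$. The second inequality in (8) says $\|g_0\|_2>T^{-1/3}$, which fails with probability at most $T^{-1/3}$.

For the first inequality in (8), let $v_t=\|\Omega h_t\|_2/\mu_t$. Whenever $v_t\le1/\rho$,

$$\mathbb E[v_{t+1}^2\mid g_0,\dots,g_{t-1}]=(1+\rho)\bigl(v_t^2-2\sqrt{2/\pi}\,v_t+p\bigr)\le v_t^2+2p .$$

Also $\mathbb Ev_1^2\le2p$. Stop the sequence when it first exceeds $1/\rho$. Markov's inequality shows that this happens by time $T+1$ with probability at most $2p(T+1)\rho^2=o(1)$.

**The exchanges.** Assume (7) and (8). We show by induction that stage $t=1,\dots,T$ brings in $c_t^+$ and $c_t^-$ and removes two leaders from the blocks of $b_{t1},b_{t2},b_{t3}$. The hypothesis before stage $t$ has three parts:

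- The vector $z_t$ has residual $h_t$ and coefficients of magnitude at most $6F\eta^{1-t}$.
- Each removed leader has residual entries of magnitude at most $1/F$.
- The coefficients of $z_t$ and of the removed leaders involve only the blocks and columns $c_s^\pm$ of earlier stages.

This is immediate for $t=1$. At stage $t$, the columns $c_t^\pm$ have residuals $\eta^t(w_t\pm h_t)$. All other columns outside $J$ are *small*, meaning that their residual entries have magnitude at most $\eta^{t+1}$. By (7) and $\eta T^4=o(\mu_T)$, line 2 selects $c_t^+$ if $\langle g_t,\Omega h_t\rangle>0$, and $c_t^-$ if this inner product is negative.

Suppose it selects $c_t^+$. The largest coefficient is $4F$, so the leader of $b_{t1}$ is removed. That leader now has residual $-\eta^t(w_t+h_t)/(4F)$, and each $z_u$ with $u>t$ has residual $(h_t-3w_t)/4$. Every column outside $J$ except $c_t^-$ is therefore small. Since

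$$c_t^-=\tfrac12c_t^++F\bigl(3b_{t2}-\tfrac92b_{t3}\bigr)+\tfrac12\eta^t(w_t-3z_t),$$

(7) shows that $c_t^-$ is selected next, and it replaces the leader of $b_{t3}$. The two removed leaders then have residuals $-\eta^tw_t/(3F)$ and $\eta^t(w_t-3h_t)/(9F)$. Finally,

$$z_{t+1}=z_t-w_t+\eta^{-t}\bigl(\tfrac12(c_t^++c_t^-)-6Fb_{t2}\bigr),$$

which gives the hypothesis for $t+1$.

If $c_t^-$ is selected first, repeat the calculation with $b_{t1},b_{t2}$ interchanged and the signs of $b_{t3}$ and of $z_u$ ($u\ge t$) reversed. The residual of $z_{t+1}$ is then $h_t+w_t$, as required.

After stage $T$, the column $c_*$ has residual $\eta^{T+1}h_{T+1}$. The removed leaders have residual entries of magnitude at most $\eta^{T+2}$. By (7) and (8), line 2 selects $c_0$. Its coefficients vanish, so the algorithm stops.

**The error.** The column space of $C$ is the graph of a linear map of norm $O(\tau)$ from the top coordinates to the others. It contains every column of $\widehat A$. Since $\|h_{T+1}\|_2\ge1$, the distance from the scaled column $c_*$ to this space gives, for small $\tau$,

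$$\|A-\widehat A\|_2\ge\tfrac12\tau^{\ell+1}\eta^{T+1}.$$

Now consider replacing the leader of $b_*$ by $c_*$. That leader gets residual $-\eta^{T+1}h_{T+1}/F$, and the residuals of $c_0$ and of the other removed leaders are unchanged. This rank-$\ell$ approximation shows that

$$\sigma_{\ell+1}(A)\le\tau^{\ell+1}\eta^{T+1}\bigl(\theta+O(T\eta)\bigr)\le2\theta\,\tau^{\ell+1}\eta^{T+1}.$$

Moreover $\sigma_{\ell+1}(A)>0$, because $c_0$ is independent of the first $\ell$ columns. The ratio of the error to $\sigma_{\ell+1}(A)$ is at least $1/(4\theta)$, which exceeds $\exp(n^{1/10})$ for large $T$.

For fixed $T$ and almost every outcome satisfying (7) and (8), these conclusions hold for all sufficiently small $\tau$. We can therefore fix a deterministic $\tau$ that adds at most $1/T$ to the failure probability. $\square$
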